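\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\vr}{\varrho}
\newcommand{\eps}{\epsilon}

\title{Least-square landscapes with subpolynomially many stationary points, and the concurrent normals conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of stationary points of the least-square loss $\frac12|X-b|^2$ when $X$ is constrained to a closed convex hypersurface in $\R^N$. On an ellipsoid, the case analyzed by Fyodorov and Tublin, this number falls from $2N$ to $2$ as the target $b$ leaves the centre. The concurrent normals conjecture asserts that every convex hypersurface has a target with at least $2N$ stationary points. We show that there is no lower bound of this kind by any positive power of $N$. We construct smooth, positively curved hypersurfaces, arbitrarily close to the sphere, on which the loss has at most $N^{o(1)}$ stationary points for \emph{every} $b$. The main step produces landscapes with arbitrarily many rotationally invariant blocks of variables, of which no target makes more than two degenerate. As a by-product we obtain real-analytic convex hypersurfaces with only $o(N)$ normals through each point.
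\end{abstract}

\section{Introduction}

This paper asks how simple a constrained least-square landscape can be when its target is chosen in the least favourable way. Let $\Sigma\subset\R^N$ be a smooth closed convex hypersurface with positive principal curvatures. For $b\in\R^N$ consider the loss
\begin{equation}\label{loss}
\mathcal E_b(X)=\tfrac12|X-b|^2,\qquad X\in\Sigma .
\end{equation}
Its stationary points are the feet of the normals to $\Sigma$ that pass through $b$. We put
\[
\cN(\Sigma)=\sup_{b\in\R^N}\#\{\text{stationary points of }\mathcal E_b\text{ on }\Sigma\}.
\]

The motivation comes from the work of Fyodorov and Tublin \cite{FT} on the loss $\frac12\|Ax-b\|^2$ over a sphere, with Gaussian $A$ and $b$. After projecting $b$ onto the range of $A$, this is \eqref{loss} for an ellipsoid. There are $2N$ stationary points at $b=0$, and they computed how the mean number decreases to $2$ as the noise grows. This is an instance of the gradual topology trivialization of Fyodorov and Le Doussal \cite{FLD}. An ellipsoid with distinct axes has $\cN(\Sigma)=2N$, which raises two questions.
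\begin{itemize}
\item[\textbf{i.}] Is the ellipsoid the simplest case, so that $\cN(\Sigma)\ge 2N$ for every $\Sigma$?
\item[\textbf{ii.}] If not, must a rough phase survive in a weaker form, with $\cN(\Sigma)$ at least a fixed power of $N$?
\end{itemize}

A positive answer to the first question, with $b$ inside $\Sigma$, is the \emph{concurrent normals conjecture} of convex geometry \cite[Problem A3]{CFG}. It holds for centrally symmetric bodies by the Lusternik--Schnirelmann theorem. Heil \cite{Heil} proved it for $N=2,3$, and Pardon \cite{Pardon} for $N=4$ and $C^{1,1}$ boundaries. In general dimension the known lower bounds are small constants; see \cite{MM,GP} and, for immersed manifolds, \cite{PS}. Generic simple polytopes of dimension $N\geq3$ have a point with at least $2N+4$ normals \cite{NP}. Dimitroglou Rizell and Evans \cite{DE} discuss the conjecture as a problem on Lagrangian intersections. We know of no published example with $\cN(\Sigma)<2N$.

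We answer both questions in the negative, by the following method. Split the coordinates into a bounded number of auxiliary variables and $r$ large blocks, and take a landscape that is invariant under rotations of each block. For special targets a block \emph{resonates}: it carries a whole sphere of stationary points. A small perturbation turns that sphere into a copy of the same problem in lower dimension. For a quadratic landscape all $r$ blocks resonate at the same target, which accounts for the number $2N$. We show that for every $r$ the landscape can be chosen so that no three blocks resonate together. Multiplying the dimension by $r$ then only doubles the count, up to an additive constant.

Section~\ref{sec:summary} states the results and the two propositions behind them. Section~\ref{sec:derivation} contains the proofs, with two general lemmas left to the Appendices.

\section{A summary and discussion of the results}\label{sec:summary}

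\begin{theorem}\label{th:main}
There is a sequence $m(N)=N^{o(1)}$ with the following property. For every $N\ge2$, every $C^\infty$ neighbourhood of the unit sphere in $\R^N$ contains a smooth convex hypersurface $\Sigma$ of positive curvature with
\[
\cN(\Sigma)\le m(N).
\]
\end{theorem}

\begin{theorem}\label{th:analytic}
There are real-analytic convex hypersurfaces $\Sigma_N\subset\R^N$ of positive curvature, with polynomial support functions, such that $\cN(\Sigma_N)=o(N)$.
\end{theorem}

The bounds hold for all $b$, hence for random targets with any law and any noise level. They also apply to the loss $\frac12\|Ax-b\|^2$ for any matrix $A$ of rank $N$, if $x$ is constrained to $(A^TA)^{-1/2}\Sigma$.

We work with functions on the unit sphere $S^{N-1}$. Let $P_x$ be the orthogonal projection onto $x^\perp$. For $h\in C^\infty(S^{N-1})$ and small $\eta>0$, the function $1+\eta h$ is the support function of a positively curved hypersurface. Its point with outer normal $x$ is $(1+\eta h)x+\eta\nabla h$. This point is stationary for \eqref{loss} exactly when
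\begin{equation}\label{stat}
\nabla h(x)=P_x\ell,\qquad \ell=b/\eta .
\end{equation}
So we need $h$ such that $h(x)-\ell\cdot x$ has few critical points for every \emph{field} $\ell$.

The induction requires a slightly stronger property. Call $h$ \emph{$m$-tame} if, for every bounded sequence $\ell_\nu\in\R^N$ and every sequence $S_\nu\to1$ in $C^\infty_{\rm loc}(\R^2)$, the equation
\begin{equation}\label{tame}
\nabla h(x)=S_\nu\big(h(x),\ell_\nu\cdot x\big)\,P_x\ell_\nu
\end{equation}
has at most $m$ solutions for all large $\nu$. Constant sequences show that \eqref{stat} then has at most $m$ solutions for every $\ell$. We define $m(N)$ as the least $m$ for which $S^{N-1}$ carries an $m$-tame function.

Next we describe the symmetric landscapes. A \emph{template} with $r$ blocks is a smooth function $H(w,\vr)$ of \emph{base variables} $w\in\R^a$ and \emph{weights} $\vr\in\R^r$. We consider it on the compact connected set
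\[
\Delta=\Big\{(w,\vr):\ \vr_i\ge0,\ |w|^2+\sum_i\vr_i=1\Big\}.
\]
Write $H_i=\partial H/\partial\vr_i$, and let $\mathbf e_i$ be the unit vector along $\vr_i$. A template defines the function $H(w,|Y_1|^2,\dots,|Y_r|^2)$ on the unit sphere of $\R^a\times\R^{k_1}\times\dots\times\R^{k_r}$, for any block sizes $k_i$. In a field $(\ell_w,L_1,\dots,L_r)$ its stationarity equations, with Lagrange multiplier $\lambda$, are
\[
\nabla_wH+\lambda w=\ell_w,\qquad (2H_i+\lambda)Y_i=L_i .
\]
Block $i$ resonates when $2H_i+\lambda=0$, since the direction of $Y_i$ is then free. This occurs exactly when $(\ell_w,|L_1|,\dots,|L_r|)$ lies in the compact set $D_i=E_i(\Delta)$, where
\begin{equation}\label{Ei}
E_i(w,\vr)=\Big(\nabla_wH-2H_iw,\ \big(2|H_j-H_i|\sqrt{\vr_j}\,\big)_{j=1}^r\Big).
\end{equation}
Call the template \emph{admissible} if
\begin{itemize}
\item[(A1)] $H_i\neq H_j$ everywhere on $\Delta$, for all $i\ne j$;
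\item[(A2)] no point belongs to three of the sets $D_i$.
\end{itemize}
By compactness, admissibility survives $C^1$-small perturbations of $H$.

\begin{proposition}\label{pr:templates}
For every $r$ there is an admissible template with $r$ blocks.
\end{proposition}

The number three in (A2) cannot be lowered. The functions $H(w,(1-|w|^2)\mathbf e_i)$ and $H(w,(1-|w|^2)\mathbf e_j)$ agree on $|w|=1$. Their difference therefore has a critical point in the ball, and this gives a point of $D_i\cap D_j$.

\begin{proposition}\label{pr:recursion}
All the numbers $m(N)$ are finite. For every $r$ there are constants $a$ and $C$ such that, for all $k_1,\dots,k_r\ge1$,
\begin{equation}\label{rec}
m(a+k_1+\dots+k_r)\le 2\max_i m(k_i)+C .
\end{equation}
\end{proposition}

Theorem~\ref{th:main} follows from \eqref{rec}. Fix $r\ge4$. Every $N\ge a+r$ can be written as $a+\sum k_i$ with $1\le k_i\le 2N/r$, so
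\[
m(N)+C\le2\max_{k\le 2N/r}\big(m(k)+C\big).
\]
Iteration gives $m(N)\le C_r\,N^{\log2/\log(r/2)}$. Since $r$ is arbitrary, $m(N)=N^{o(1)}$.

\subsection{Conclusions and open problems}

The rough phase of the landscape in \cite{FT} is not forced by the convexity of the constraint. Other convex constraints keep the number of stationary points subpolynomial at all noise levels.

Our constants come from compactness arguments. We therefore get neither a rate in the exponent $o(1)$ nor an explicit dimension in which the conjecture fails. The main remaining question is whether $\inf_\Sigma\cN(\Sigma)$ is bounded as $N\to\infty$. The hypersurfaces of Theorem~\ref{th:main} are built from flat functions, and we do not know whether analytic ones can achieve $N^{o(1)}$.

\section{Derivation of the results}\label{sec:derivation}

We prove Proposition~\ref{pr:templates} by repeatedly splitting one block into two. The difficulty is to stop the two halves from resonating together with a third block. A resonance of the third block forces the field on its coordinates to vanish. We borrow one such coordinate, $v$, and use it to keep the two halves apart.

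\subsection{A model with two base variables}

Let $z=(u,v)\in\R^2$, and put
\[
\Omega=\{(z,\vr_-,\vr_+):\vr_\pm\ge0,\ |z|^2+\vr_-+\vr_+\le1\},\qquad \Omega_\pm=\Omega\cap\{\vr_\mp=0\}.
\]
For a smooth function $g(z,\vr_-,\vr_+)$ write $g_\pm=\partial g/\partial\vr_\pm$ and
\[
F_\pm=(F_\pm^u,F_\pm^v)=\nabla_zg-2g_\pm z .
\]

\begin{lemma}\label{lem:model}
For every $\delta\in(0,1)$ there is a smooth function $g$ such that
\begin{itemize}
\item[(i)] $g_+>g_-$ on $\Omega$;
\item[(ii)] $vF_\pm^v>0$ at all points of $\Omega_\pm$ with $|v|\ge\delta$;
\item[(iii)] no point of the form $(c,0)$ lies in both $F_+(\Omega_+)$ and $F_-(\Omega_-)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda=4/\delta$, and rescale $z$ by $\Lambda$ and $\vr_\pm$ by $\Lambda^2$. We may then work where
$\rho:=(|z|^2+\vr_-+\vr_+)^{1/2}\le\Lambda$, with $|v|\ge4$ in (ii). We look for $g$ in the form
\[
g=f(z)-\vr_-\,\mu(z,\rho),
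\]
where $\mu$ is smooth, positive, and equal to $1$ for small $\rho$. Then $g_+-g_-=\mu$, which gives (i). Moreover $F_+=\nabla f$ on $\Omega_+$, and $F_-=\nabla\phi_\rho$ on $\Omega_-$, where
\[
\phi_\rho(z)=f(z)-(\rho^2-|z|^2)\,\mu(z,\rho),\qquad |z|\le\rho .
\]

\emph{Step 1: the function $f$.} Fix a smooth convex function $\beta$ with $\beta=0$ on $(-\infty,1]$ and $\beta'=1$ on $[2,\infty)$. Put $\kappa=\frac14(\Lambda+1)^{-2}$ and
\[
f_t(u,v)=\beta(v^2)-\tfrac12\big(v-\kappa(u+t)\big)^2,\qquad 0\le t\le1 .
\]
We will take $f=f_t$ for a small $t>0$. Suppose that $\partial_vf_t=0$ at a point with $|z|\le\Lambda$. Then
\[
v\big(1-2\beta'(v^2)\big)=\kappa(u+t),\qquad \partial_uf_t=2\kappa v\beta'(v^2).
\]
If $|v|\le1$, then $\partial_uf_t=0$. If $|v|>1$, then $|1-2\beta'(v^2)|\le\frac14$, and so $v^2<2$. In both cases
\begin{equation}\label{K}
\partial_uf_t\in K:=\{0\}\cup\{c:\kappa/2\le|c|\le2\kappa\}.
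\end{equation}
For $|v|\ge4$ we have $v\,\partial_vf_t=v^2+\kappa v(u+t)>0$, which is (ii) for $F_+$.

\emph{Step 2: minima on circles.} We claim that, for small $t>0$,
\begin{equation}\label{unique}
\begin{gathered}
f_t-cu\ \text{ has a unique global minimum on }|z|=\rho,\text{ which is nondegenerate,}\\
\text{for all }c\in K\text{ and }0<\rho\le\Lambda .
\end{gathered}
\end{equation}
First let $t=0$ and put $q=v^2$. On the circle,
\[
f_0-cu\ \ge\ \Psi(q):=\beta(q)-\tfrac12q-\tfrac12\kappa^2(\rho^2-q)-\kappa\sqrt{q(\rho^2-q)}-|c|\sqrt{\rho^2-q},
\]
with equality exactly when $uv\le0$ and $cu\ge0$. We have $\Psi''>0$ on $(0,\rho^2)$, and $\Psi'$ tends to $-\infty$ at $0$ and to $+\infty$ at $\rho^2$. Thus $\Psi$ has a unique minimum, which is interior and nondegenerate. For $c\ne0$ it corresponds to a single nondegenerate minimum on the circle. For $c=0$ it corresponds to two such minima $\pm z_\rho$, at which $uv<0$.

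Now let $t>0$, and consider small radii. For $c\in K\setminus\{0\}$ we have $|\nabla f_t(0)-(c,0)|\ge\kappa/4$. By Lemma~\ref{lem:envelope}(a) of the Appendices, \eqref{unique} holds for these $c$ and all $\rho\le\rho_1$, where $\rho_1\in(0,1]$ does not depend on $t$. For $c=0$ and $\rho\le1$ the function is $-\frac12(v-\kappa u-\kappa t)^2$. Its only global minimum is the minimum of $v-\kappa u$, and it is nondegenerate.

For $\rho\in[\rho_1,\Lambda]$ and $c\in K\setminus\{0\}$, the case $t=0$ and compactness give \eqref{unique} for small $t$. For $c=0$, the values at the two minima change by $\pm t\,\partial_uf_0(z_\rho)+O(t^2)$, uniformly in $\rho\in[\rho_1,\Lambda]$. Since $\partial_uf_0=\kappa(v-\kappa u)\neq0$ when $uv<0$, the tie is broken. This proves \eqref{unique}. Fix such a $t$ and put $f=f_t$.

\emph{Step 3: the function $\mu$.} Let $\Gamma_\rho$ be the convex envelope, on the disc $|z|\le\rho$, of the boundary values of $f$. Since $f$ is concave in $u$, we have $\Gamma_\rho\le f$. By Lemma~\ref{lem:envelope}(b) and \eqref{unique},
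\begin{equation}\label{G1}
\nabla\Gamma_\rho(z)\notin K\times\{0\}.
\end{equation}
On $|z|\le\Lambda$ we have
$f\ge\beta(v^2)-\frac12v^2-\frac12\ge\frac12v^2-\frac52\ge|v|-3$.
Hence $\Gamma_\rho\ge|v|-3$, while $\Gamma_\rho(u,0)\le f(u,0)\le0$. Convexity in $v$ gives
\begin{equation}\label{G2}
v\,\partial_v\Gamma_\rho>0\qquad\text{for }|v|\ge4 .
\end{equation}
Finally, $\partial_vf(0)=\kappa t>0$. By Lemma~\ref{lem:envelope}(a,b) there is $\rho_0\in(0,1)$ such that
\begin{equation}\label{G3}
\partial_v\Gamma_\rho>0\quad\text{and}\quad\partial_vf+2v>0\qquad\text{for }|z|\le\rho\le2\rho_0 .
\end{equation}
Lemma~\ref{lem:envelope}(c) provides a smooth $\mu_1>0$ for $\rho_0\le\rho\le\Lambda$ such that \eqref{G1}--\eqref{G3} remain true in this range with $f-(\rho^2-|z|^2)\mu_1$ in place of $\Gamma_\rho$.

Let $\mu=1$ for $\rho\le\rho_0$ and $\mu=\mu_1$ for $\rho\ge2\rho_0$. In between, use a convex combination with smooth coefficients depending only on $\rho$. Then $\partial_v\phi_\rho>0$ for $\rho\le2\rho_0$, and $\phi_\rho$ satisfies \eqref{G1} and \eqref{G2} for all $\rho$. This gives (ii) for $F_-$ and, together with \eqref{K}, gives (iii).
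\end{proof}

\subsection{Splitting a block: proof of Proposition~\ref{pr:templates}}\label{sec:split}

The template $H=0$ with one block is admissible. Suppose that $H$ is admissible, with blocks numbered $0,1,\dots,r$. We replace block $0$ by two blocks, labelled $-$ and $+$. In this subsection $x=(w,\vr)$ denotes a point of $\Delta$, and $j$ ranges over $1,\dots,r$.

\emph{Preparation.} Adding a small multiple of $\vr_0$ to $H$, we may assume that
\begin{equation}\label{vertex}
2H_l\ne H_0+H_j\quad\text{at the point }w=0,\ \vr=\mathbf e_l,\qquad\text{whenever } l\neq0,j .
\end{equation}
Let $\bar x^j$ be $x$ with the coordinates $\vr_0$ and $\vr_j$ deleted. We claim that there is $d>0$ such that, for $x,x'\in\Delta$,
\begin{equation}\label{apart}
E_0(x)=E_j(x')\quad\Longrightarrow\quad \vr_j(x')>d\ \text{ or }\ |\bar x^j-\bar x'^j|>d .
\end{equation}
By compactness it suffices to exclude the case in which $E_0(x)=E_j(x')$, $\vr_j(x')=0$ and $\bar x^j=\bar x'^j$. The first equality and (A1) force $\vr_j(x)=\vr_0(x')=0$. The constraint defining $\Delta$ then gives $x=x'$. Comparing components in \eqref{Ei}, we find $w=0$, and $2H_l=H_0+H_j$ for every $l$ with $\vr_l>0$. By (A1) there is only one such $l$, which contradicts \eqref{vertex}.

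By (A2) the compact sets $C_j=E_0^{-1}(D_j)$ are pairwise disjoint. Also $\vr_j=0$ on $C_j$. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports, such that $\chi_j=1$ near $C_j$ and $\chi_j=0$ where $\vr_j\ge d$.

Choose also smooth vector-valued functions $n_j(x)$, depending only on $\bar x^j$, such that on $\Delta$
\begin{equation}\label{orth}
|n_j(x)|=1,\qquad n_j(x)\cdot n_j(x')=0\quad\text{if }|\bar x^j-\bar x'^j|\ge d .
\end{equation}
To obtain $n_j$, normalize a finite family of bump functions of $\bar x^j$ whose supports have diameter less than $d$.

\emph{The new template.} Its base variables are $w$, a scalar $u$, and vectors $V_j$ of the same dimension as $n_j$. Its weights are $\vr_-,\vr_+,\vr_1,\dots,\vr_r$. A point $X$ of the new set $\Delta'$ projects to
\[
x=\pi(X)=\big(w,\ u^2+\vr_-+\vr_+,\ \vr_1+|V_1|^2,\dots,\vr_r+|V_r|^2\big)\in\Delta .
\]
We put $v_j=n_j(x)\cdot V_j$.

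Given $\delta\in(0,1)$, let $\psi$ be a smooth even function with $0\le\psi'(v)/(2v)\le1$, equal to $v^2$ for $|v|\le\delta$ and constant for $|v|\ge2\delta$. Let $g$ be given by Lemma~\ref{lem:model}. Put $g^j=g$ if $H_j>H_0$ on $\Delta$, and $g^j(z,\vr_-,\vr_+)=-g(z,\vr_+,\vr_-)$ otherwise. Define
\begin{equation}\label{Hprime}
\begin{split}
H'(X)={}&\Big(1-\sum_j\chi_j(x)\Big)\big[H(x)+\eps\vr_+\big]\\
&+\sum_j\chi_j(x)\Big[H\big(x+\psi(v_j)(\mathbf e_0-\mathbf e_j)\big)+\eps\, g^j(u,v_j,\vr_-,\vr_+)\Big].
\end{split}
\end{equation}
The shift inside $H$ makes $v_j$ count as a coordinate of block $0$ while $|v_j|\le\delta$. The shifted point lies in $\Delta$, because $0\le\psi(v_j)\le|V_j|^2$.

We have $|\psi|\le4\delta^2$ and $|\psi'|\le4\delta$. We can therefore choose $\eps=\eps(\delta)>0$ so that $H'\to H\circ\pi$ in $C^1$ as $\delta\to0$. We show that $H'$ is admissible for small $\delta$.

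Since $x$ and $v_j$ depend on $\vr_\pm$ only through their sum,
\[
H'_+-H'_-=\eps\Big(1-\sum_j\chi_j+\sum_j\chi_j\,(g^j_+-g^j_-)\Big)>0 .
\]
The other cases of (A1) follow from the $C^1$ convergence.

Suppose that (A2) fails along a sequence $\delta\to0$. Passing to a subsequence, we may assume that it fails for a fixed triple of blocks and that the three corresponding points of $\Delta'$ converge. For $H\circ\pi$, consider the norm of the $(u,\vr_-,\vr_+)$-components of \eqref{Ei} and the norms of its $(V_j,\vr_j)$-components. These norms, with the $w$-component, reproduce the maps \eqref{Ei} of $H$ at $\pi(X)$, and both new blocks correspond to block $0$. Since $H$ satisfies (A2), the triple must be $\{-,+,j\}$ for some $j$.

Denote the three points by $X_-,X_+,X_j$ and their common image by $\ell$. The limits $x_-,x_+,x_j$ of their projections satisfy $E_0(x_\pm)=E_j(x_j)$. In particular $x_\pm\in C_j$.

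\emph{The resonance of block $j$.} The function $H'$ depends on $V_j$ only through $\vr_j+|V_j|^2$ and $v_j$, and $n_j$ does not depend on the first of these. Hence the $V_j$-component of $\ell$ is
\[
\ell_{V_j}=\nabla_{V_j}H'-2H'_jV_j=\frac{\partial H'}{\partial v_j}\;n_j\qquad\text{at }X_j .
\]
The coefficient $\partial H'/\partial v_j$ contains the factor $\chi_j(\pi X_j)$. Apply \eqref{apart} to $(x_\pm,x_j)$. For small $\delta$, the first alternative makes this factor vanish, and the second allows us to use \eqref{orth}. In both cases
\begin{equation}\label{frozen}
n_j(\pi X_\pm)\cdot\ell_{V_j}=0 .
\end{equation}

\emph{The resonances of the two halves.} Both $\vr_\pm$-components of $\ell$ vanish, so $\vr_\mp=0$ at $X_\pm$. Thus $(u,v_j,\vr_-,\vr_+)\in\Omega_\pm$ there. Near $X_\pm$ we have $\chi_j=1$, and $H'$ is the $j$th bracket in the second line of \eqref{Hprime}. Assume first that $H_j>H_0$. Differentiating and using \eqref{frozen}, we obtain at $X_\pm$ the exact identities
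\[
\ell_u=\eps F^u_\pm,\qquad 0=(H_j-H_0)\big(2v_j-\psi'(v_j)\big)+\eps F_\pm^v .
\]
Here $H_j-H_0$ is evaluated at the shifted point.

If $|v_j|\ge\delta$, the last term has the sign of $v_j$ by Lemma~\ref{lem:model}(ii). The preceding term has the same sign or vanishes, so this case is impossible. Thus $|v_j|<\delta$, and then $F^v_\pm=0$. It follows that $(\ell_u/\eps,0)$ lies in both $F_+(\Omega_+)$ and $F_-(\Omega_-)$, contradicting Lemma~\ref{lem:model}(iii).

If $H_j<H_0$, the maps $F_\pm$ are replaced by $-F_\mp$ with the weights interchanged. Both terms change sign and the same argument applies. \qed

\subsection{Making each resonance unique}

A block of an admissible template may still resonate at many points in the same field. We now remove this possibility. For each $i$ define, on the closed unit ball of $\R^a\times\R^{r-1}$,
\[
\Phi_i\big(w,(y_j)_{j\ne i}\big)=H(w,\vr),\qquad \vr_j=y_j^2\ \ (j\neq i),\quad \vr_i=1-|w|^2-\sum_{j\ne i}y_j^2 .
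\]
Its gradient has components $\nabla_wH-2H_iw$ and $2(H_j-H_i)y_j$.

\begin{lemma}\label{lem:regular}
For every $r$ there is an admissible polynomial template with $r$ blocks, and a constant $C$, with the following properties.
\begin{itemize}
\item[(R1)] For each $i$, the map $\nabla\Phi_i$ is injective on the closed ball and has invertible derivative there.
\item[(R2)] Let $X=(w,y)\in\R^{a+r}$ and $\widehat H(X)=H(w,y_1^2,\dots,y_r^2)$. For every $\widehat\ell\in\R^{a+r}$, the equations
\begin{equation}\label{reduced}
\nabla\widehat H(X)+\lambda X=\widehat\ell,\qquad X\cdot X=1
\end{equation}
generate an ideal of codimension at most $C$ in $\R[X,\lambda]$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with an admissible template. We arrange (R1) for one block $i$ at a time. Put $q=(w,(\vr_j)_{j\ne i})$, and let $F(q)$ be $H$ with $\vr_i$ eliminated by the constraint. Then $\partial F/\partial\vr_j=H_j-H_i$. Let $J$ be the diagonal matrix with entries $1$ on the $w$-coordinates and $J_j=\operatorname{sign}(H_j-H_i)$ on the others. Introduce base variables $p$ of the same dimension as $q$, and set
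\[
H'(w,p,\vr)=H\big(w,\vr+|p|^2\mathbf e_i\big)+\eta\,p\cdot q-\tfrac12\eta^3\,p\cdot Jp .
\]

For $\eta=0$ this template is admissible, as one sees by taking norms as in Section~\ref{sec:split}. It also inherits (R1) for any block $l\ne i$ that had it. Indeed, the new $\Phi_l$ is the old one with $y_i$ replaced by $|(p,y_i)|$. Its gradient in $(p,y_i)$ is $2(H_i-H_l)(p,y_i)$, with a factor of constant sign, so injectivity is preserved. After a rotation that makes $p=0$, the Hessian is the direct sum of the old Hessian and $2(H_i-H_l)I$. All these properties persist for small $\eta>0$, since they are open in $C^2$.

The new function for block $i$ is $F(q)+\eta p\cdot q-\frac12\eta^3p\cdot Jp$, with $\vr_j=y_j^2$. Put $G=\nabla F+\eta p$, so that $J_jG_j>0$ for small $\eta$. The gradient of this function has components
\[
G_w,\qquad \eta q-\eta^3Jp,\qquad 2G_jy_j .
\]
Take two points with the same gradient, and let square brackets denote differences between them. The second component gives $\eta[p]=\eta^{-1}J[q]$. Therefore
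\[
[q]\cdot J[G]\ge\big(\eta^{-1}-\operatorname{Lip}\nabla F\big)\,\big|[q]\big|^2 .
\]
On the other hand $[G_w]=0$, and $[G_j^2\vr_j]=0$ implies $[\vr_j]\,[J_jG_j]\le0$. So the left side is nonpositive. For small $\eta$ we get $[q]=0$, then $[p]=0$, and then $[y]=0$.

The same computation applies to a vector in the kernel of the Hessian. Denote its components by dots. The relation $G_j\dot y_j+y_j\dot G_j=0$ gives $\dot\vr_jJ_j\dot G_j=-2J_jG_j\dot y_j^2\le0$, and we conclude as before that the vector is zero. This proves (R1) for block $i$.

After treating all blocks, approximate $H$ in $C^2$ by a polynomial. Then add to $\widehat H$ a small positive multiple of
\begin{equation}\label{top}
\sum_{l=1}^{a+r}2^{-l(D-2)}X_l^D,
\end{equation}
where $D\ge4$ is even and exceeds $\deg\widehat H$. Admissibility and (R1) persist.

Suppose that \eqref{reduced} had infinitely many complex solutions. As $X$ determines $\lambda$ polynomially, the solutions would be unbounded in $X$. A limiting direction $\xi\ne0$ would satisfy $\sum\xi_l^2=0$ and $2^{-l(D-2)}\xi_l^{D-1}=c\,\xi_l$ for some $c\ne0$. The nonzero numbers $|\xi_l|^2$ would then be proportional to $4^l$. The largest would exceed the sum of the others, contradicting $\sum\xi_l^2=0$. So the solution set is finite, and B\'ezout's inequality gives (R2) with $C=2(D-1)^{a+r}$.
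\end{proof}

\subsection{Counting stationary points: proof of Proposition~\ref{pr:recursion}}\label{sec:count}

To see that $m(N)$ is finite, let $h$ be the polynomial \eqref{top} in $N$ variables. Along a subsequence on which $\ell_\nu$ converges, \eqref{tame} is a $C^\infty$-small perturbation of a system \eqref{reduced}. Lemma~\ref{lem:zeros} of the Appendices bounds its number of solutions.

To prove \eqref{rec}, take $H$, $a$ and $C$ from Lemma~\ref{lem:regular}. Let $m=\max m(k_i)$, and let $h_i$ be $m$-tame on $S^{k_i-1}$. Put $\varphi(\vr)=e^{-1/\vr}$ for $\vr>0$. The function $g_i(Y)=\varphi(|Y|^2)\,h_i(Y/|Y|)$, with $g_i(0)=0$, is smooth on $\R^{k_i}$. We show that
\[
h_\eps(w,Y_1,\dots,Y_r)=H(w,|Y_1|^2,\dots,|Y_r|^2)+\eps\sum_ig_i(Y_i)
\]
is $(2m+C)$-tame for some $\eps>0$.

Suppose it is not. A diagonal choice gives $\eps_\nu\to0$, fields $\ell_\nu$ and functions $S_\nu\to1$ such that \eqref{tame} for $h_{\eps_\nu}$ has more than $2m+C$ solutions. We can also arrange that $x\mapsto S_\nu(h_{\eps_\nu}(x),\ell_\nu\cdot x)$ tends to $1$ in $C^1$ on the sphere.

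If $|\ell_\nu|\to\infty$ along a subsequence, divide \eqref{tame} by $|\ell_\nu|$. The result is a $C^1$-small perturbation of $P_xe=0$ with $|e|=1$, so it has only two solutions. We may therefore assume that $\ell_\nu=(\ell_w,L_1,\dots,L_r)$ converges. Let $\widehat\ell$ be the limit of $(\ell_w,|L_1|,\dots,|L_r|)$. We mostly suppress the index $\nu$. All $O$-estimates below are uniform in $\nu$ and in the solution.

Put $\tau_i=2H_i+\lambda$. The solutions are the points of the sphere at which
\begin{equation}\label{system}
\nabla_wH+\lambda w=s\ell_w,\qquad \tau_iY_i+\eps\nabla g_i(Y_i)=sL_i,\qquad s=S_\nu(h_\eps,\ell\cdot x).
\end{equation}
Here $\lambda$ is bounded and $s\in[\frac12,2]$. If $Y_i=\sqrt\vr\,\omega$ with $\vr>0$ and $|\omega|=1$, the $i$th equation splits into
\begin{equation}\label{polar}
\eps\varphi(\vr)\nabla h_i(\omega)=s\sqrt\vr\,P_\omega L_i,\qquad
\tau_i=\frac{s\,L_i\cdot\omega}{\sqrt\vr}-2\eps\varphi'(\vr)h_i(\omega).
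\end{equation}

Choose $\xi_0>0$ with the following property. For each $i$, each unit vector $e$ and $|\xi|\le4\xi_0$, the equation $\xi\nabla h_i(\omega)=P_\omega e$ has exactly two solutions $\omega_\pm(\xi,e)$, which are smooth and satisfy $\omega_\pm(0,e)=\pm e$. At a given solution, call block $i$ \emph{active} if
\[
Y_i\ne0\quad\text{and}\quad \xi_0\sqrt\vr\,|L_i|\le\eps\varphi(\vr),
\]
and \emph{passive} otherwise. By \eqref{polar}, an active block has $\tau_i=O(\eps)$ and $L_i=O(\eps)$. By (A1), each solution has at most one active block once $\nu$ is large.

\emph{Step 1: a passive block reduces to one scalar.} Let block $i$ be passive with $L_i\ne0$. Then $Y_i\ne0$ and $\omega=\omega_\pm(\xi,e)$, where
\[
e=\frac{L_i}{|L_i|},\qquad y=\pm\sqrt\vr,\qquad \xi=\frac{\eps\varphi(y^2)}{s|y||L_i|}<2\xi_0 .
\]
The sign of $y$ records the branch, so $(y,s)$ determines $Y_i$. Write $\pm e\cdot\omega_\pm=1+\xi c_\pm(\xi,e)$, with $c_\pm$ smooth. Then \eqref{polar} gives
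\begin{equation}\label{passive}
\tau_iy=s|L_i|+\eps A_1,\qquad g_i(Y_i)=A_2,\qquad L_i\cdot Y_i=|L_i|y+\eps A_3,
\end{equation}
where
\[
A_1=\frac{\varphi(y^2)c_\pm}{|y|}-2y\varphi'(y^2)h_i(\omega_\pm),\qquad
A_2=\varphi(y^2)h_i(\omega_\pm),\qquad A_3=\pm\frac{\varphi(y^2)c_\pm}{s}.
\]
Multiply each $A_l$ by a smooth function of $\xi$ that equals $1$ on $[0,2\xi_0]$ and vanishes beyond $3\xi_0$. Every $(y,s)$-derivative of $\xi$ is bounded by a constant times $\xi$ times a negative power of $|y|$. The factor $\varphi(y^2)$ absorbs all such powers. So the $A_l$ extend to smooth functions on $[-2,2]\times[\frac12,2]$, and each of their derivatives is bounded uniformly in $\eps$ and $L_i$.

If $L_i=0$, a passive block has $Y_i=0$. Then \eqref{passive} holds with $y=0$ and $A_l\equiv0$.

\emph{Step 2: solutions without an active block.} By Step 1 these are determined by $(w,y_1,\dots,y_r,\lambda,s)$. This vector lies in a fixed box. It solves a system that converges in $C^\infty$ to
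\[
\nabla\widehat H(X)+\lambda X=s\widehat\ell,\qquad X\cdot X=1,\qquad s=1 .
\]
By (R2) and Lemma~\ref{lem:zeros}, there are at most $C$ such solutions for large $\nu$.

\emph{Step 3: at most two blocks can be active.} Suppose that block $i$ is active at some solution for infinitely many $\nu$, and consider only those $\nu$. At such a solution put $\vr=|Y_i|^2$ and
\begin{equation}\label{theta}
\theta=\big(\tau_i,\ \eps g_i(Y_i),\ L_i\cdot Y_i\big)=O\big(\eps\varphi(\vr)/\vr^2\big).
\end{equation}
Regard $\theta$ as a parameter and $\zeta=(w,(y_j)_{j\ne i},\vr,\lambda,s)$ as the unknown. It satisfies the first and last equations of \eqref{system}, the scalar equations \eqref{passive} of the other blocks, the spherical constraint, and $2H_i+\lambda=\theta_1$.

This system converges in $C^\infty$, jointly in $\zeta$ and $\theta$. At $\theta=0$ its limit reads
\[
s=1,\qquad \lambda=-2H_i,\qquad \vr=1-|w|^2-\sum_{j\ne i}y_j^2,\qquad \nabla\Phi_i=\lim\big(\ell_w,(|L_j|)_{j\ne i}\big).
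\]
Every limit point of our solutions solves it with $\vr\ge0$. Since also $L_i\to0$, we get $\widehat\ell\in D_i$. By (A2) this can happen for at most two indices $i$.

By (R1) the limit point is unique and nondegenerate. The implicit function theorem then shows that, for large $\nu$, every solution with block $i$ active satisfies $\zeta=Z_\nu(\theta)$. The maps $Z_\nu$ converge in $C^\infty$ on a fixed neighbourhood of $0$. Denote their $\vr$- and $s$-components by $R_\nu$ and $\sigma_\nu$. Then $\sigma_\nu\to1$.

\emph{Step 4: an active block contributes at most $m$ solutions.} Put $\vr_*=R_\nu(0)$. By \eqref{theta}, $\vr-\vr_*=O(\eps\vr^2)$. Hence $0<\vr_*\le2$, and we can write
\[
\vr=\vr_*B,\qquad B=1+\vr_*p,\qquad p=O(\eps).
\]
Then $\varphi(\vr)=\varphi(\vr_*)e^{p/B}$. The rescaled field
\[
\ell'=\frac{\sqrt{\vr_*}}{\eps\varphi(\vr_*)}\,L_i
\]
depends only on $\nu$. It is bounded because the block is active. With $U_1=h_i(\omega)$ and $U_2=\ell'\cdot\omega$, formulas \eqref{polar} and \eqref{theta} give
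\begin{equation}\label{theta2}
\theta=\frac{\eps\varphi(\vr_*)}{\vr_*^2}\Big(s\vr_*U_2B^{-1/2}-2U_1e^{p/B}B^{-2},\ \ \vr_*^2U_1e^{p/B},\ \ \vr_*^2U_2B^{1/2}\Big).
\end{equation}
The pair $(p,s)$ solves
\[
p=\vr_*^{-2}\big(R_\nu(\theta)-R_\nu(0)\big),\qquad s=\sigma_\nu(\theta),
\]
with $\theta$ given by \eqref{theta2}.

Let $|p|\le\frac14$ and $s\in[\frac12,2]$, and let $(U_1,U_2)$ range over a fixed large square. Since $\eps\varphi(\vr_*)\vr_*^{-4}\to0$, the right sides tend to $(0,1)$ in $C^\infty$ as functions of $(p,s,U_1,U_2)$. By the contraction principle, $(p,s)$ is a uniquely determined smooth function of $(U_1,U_2)$, and this function tends to $(0,1)$ in $C^\infty$. The first equation in \eqref{polar} becomes
\[
\nabla h_i(\omega)=S'_\nu\big(h_i(\omega),\ell'\cdot\omega\big)\,P_\omega\ell',\qquad S'_\nu=s\,B^{1/2}e^{-p/B}.
\]
After a cutoff outside the range of $(h_i,\ell'\cdot\omega)$, we have $S'_\nu\to1$ in $C^\infty(\R^2)$. Since $h_i$ is $m$-tame, there are at most $m$ possible directions $\omega$ for large $\nu$. Each of them determines $(p,s)$, then $\theta$, then $\zeta$, and so the whole solution.

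Steps 2--4 allow at most $C+2m$ solutions for large $\nu$, which is a contradiction. This proves Proposition~\ref{pr:recursion}, and with it Theorem~\ref{th:main}. \qed

\subsection{Analytic constraints: proof of Theorem~\ref{th:analytic}}

Keep the template of Lemma~\ref{lem:regular}, and put $k=\max k_i$. Replace $g_i$ by $\frac12Y\cdot Q_iY$, where $Q_i=\operatorname{diag}(1,\dots,k_i)$. Then $h_\eps$ is a polynomial. We claim that, for small $\eps>0$, equation \eqref{stat} has at most $4k+3C$ solutions for every $\ell$. Since we can take $k\le N/r+1$ and $r$ is arbitrary, the theorem follows.

Suppose the claim is false. As in Section~\ref{sec:count}, take $\eps_\nu\to0$ and convergent fields, now with $s=1$. Every limit point of solutions yields one of the finitely many solutions of \eqref{reduced}. So there is $c>0$ such that, at each solution, each $\tau_j$ either satisfies $|\tau_j|>c$ or is uniformly $o(1)$. The second case occurs for at most one block per solution. It requires $L_j\to0$ and $\widehat\ell\in D_j$, so it concerns at most two blocks in all.

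If $|\tau_j|>c$, then $Y_j=(\tau_j+\eps Q_j)^{-1}L_j$. With $y_j=|L_j|/\tau_j$ we have $|Y_j|^2=y_j^2+\eps A(\tau_j)$, where $A$ has uniformly bounded derivatives after a cutoff near $0$. Treat the $\tau_j$ as additional unknowns. Lemma~\ref{lem:zeros} shows that there are at most $C$ solutions with all $|\tau_j|>c$.

Now suppose $\tau=\tau_i=o(1)$. As in Step 3, (R1) determines all unknowns except $Y_i$ as functions of $\tau$. The remaining equations are
\[
(\tau+\eps Q_i)Y_i=L_i,\qquad |Y_i|^2=R_\nu(\tau),
\]
where $R_\nu\to R$ in $C^\infty$ near $0$. The function $R$ vanishes at $0$ to order at most $C$. Indeed, if $R(0)=0$, then \eqref{reduced} is locally equivalent to $\tau y=0$, $y^2=R(\tau)$, and the multiplicity of this system is at least the order of $R$.

Consider
\[
R_\nu(\tau)\prod_{l=1}^{k_i}(\tau+\eps l)^2-\sum_{l=1}^{k_i}L_{i,l}^2\prod_{l'\ne l}(\tau+\eps l')^2 .
\]
This function converges in $C^\infty$ to $\tau^{2k_i}R(\tau)$. By Rolle's theorem it has at most $2k+C$ zeros near $0$, counted with multiplicity. A solution with $\tau\ne-\eps l$ for all $l$ is determined by $\tau$, which is one of these zeros. If $\tau=-\eps l$, then $L_{i,l}=0$. In that case $\tau$ is at least a double zero and accounts for at most two solutions.

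The total is at most $C+2(2k+C)$, which is a contradiction. \qed

\section{Appendices}

\subsection{Convex envelopes on discs}

Let $f$ be smooth on $\R^2$ and let $0<\rho\le\Lambda$. Let $\mathcal M_\rho$ be the set of $\ell\in\R^2$ for which $f-\ell\cdot z$ fails to have a unique and nondegenerate global minimum on $|z|=\rho$. Let $\Gamma_\rho$ be the supremum, on $|z|\le\rho$, of the affine functions that lie below $f$ on the circle. For a fixed domain, Caffarelli, Nirenberg and Spruck \cite{CNS} proved stronger regularity than we need. We give a direct argument that includes the dependence on $\rho$.

\begin{lemma}\label{lem:envelope}
\begin{itemize}
\item[(a)] Every $\ell\in\mathcal M_\rho$ satisfies $|\ell-\nabla f(0)|\le C_f\rho$, where $C_f$ depends only on a $C^2$ bound for $f$ on $|z|\le\Lambda$.
\item[(b)] $\Gamma_\rho$ is $C^1$ on the closed disc and equals $f$ on the circle. Its gradient lies in $\mathcal M_\rho$ and is jointly continuous in $(\rho,z)$.
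\item[(c)] Suppose that $\Gamma_\rho\le f$ for $\rho\in[\rho_0,\Lambda]$, where $\rho_0>0$. Then $\nabla\Gamma_\rho$ can be approximated, uniformly in this range, by $\nabla_z\big(f-(\rho^2-|z|^2)\mu(z,\rho)\big)$ with $\mu$ smooth and positive.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As a function of the angle, $f-f(0)-\nabla f(0)\cdot z$ has $C^2$ norm $O(\rho^2)$. If $|\ell-\nabla f(0)|/\rho$ is large, it is a small perturbation of the linear part, which has a unique nondegenerate minimum.

(b) Let $\gamma_\rho(\ell)$ be the minimum of $f-\ell\cdot z$ on the circle, and $\mathcal A_\rho(\ell)$ the set of minimizers. If $z\in\operatorname{conv}\mathcal A_\rho(\ell)$, then $\Gamma_\rho(z)=\ell\cdot z+\gamma_\rho(\ell)$. The set
\[
\mathcal G=\{(\rho,z,\ell):\ \ell\in\mathcal M_\rho,\ z\in\operatorname{conv}\mathcal A_\rho(\ell)\}
\]
is closed in $\{\rho>0\}$, and it is bounded by (a).

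Let $|z|<\rho$. By Carath\'eodory's theorem, $(z,\Gamma_\rho(z))$ is a convex combination of points $(z_l,f(z_l))$ with $|z_l|=\rho$. There are at least two of them, and they lie in $\mathcal A_\rho(\ell)$ for every subgradient $\ell$ of $\Gamma_\rho$ at $z$. So all these subgradients lie in the fibre of $\mathcal G$ over $(\rho,z)$. By closedness, the fibres over boundary points are also nonempty.

Suppose that $\ell\ne\ell'$ lie in the same fibre. Write $z$ as a convex combination, with positive weights, of points $z_l\in\mathcal A_\rho(\ell)$. The corresponding average of $f(z_l)-\ell'\cdot z_l$ equals $\Gamma_\rho(z)-\ell'\cdot z=\gamma_\rho(\ell')$. Hence $z_l\in\mathcal A_\rho(\ell')$ for all $l$. It follows that $\ell'-\ell$ is parallel to each $z_l$, and that $(\ell'-\ell)\cdot z_l$ does not depend on $l$. So all $z_l$ equal $z$.

After exchanging $\ell$ and $\ell'$ if necessary, $\ell'=\ell+cz$ with $c>0$. Then $z$ is the unique minimizer for $\ell'$ and is nondegenerate, contradicting $\ell'\in\mathcal M_\rho$. Thus $\mathcal G$ is the graph of a continuous map $\ell(\rho,z)$. The formula $\Gamma_\rho(z)=\ell\cdot z+\gamma_\rho(\ell)$ shows that $\Gamma_\rho$ is continuous and equals $f$ on the circle. Its gradient in the open disc is $\ell(\rho,z)$, which proves (b).

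(c) Let $\mathcal X$ be the space of $C^1$ functions on the closed unit disc that vanish on the boundary. Smooth functions are dense in $\mathcal X$, by odd reflection in the radial coordinate and mollification. Let $F\in\mathcal X$ be nonnegative, and let $\widetilde F\in\mathcal X$ be smooth with $|\nabla\widetilde F-\nabla F|\le\eta$. Then $\widetilde F/(1-|z|^2)$ is smooth and at least $-\eta$. Adding $2\eta$ to it shows that $F$ is a limit in $\mathcal X$ of functions $(1-|z|^2)\mu$ with $\mu$ smooth and positive.

By (b), $\rho\mapsto(f-\Gamma_\rho)(\rho\,\cdot)$ is a continuous path of nonnegative elements of $\mathcal X$. Approximate it at finitely many radii, and combine the approximations by a smooth partition of unity in $\rho$.
\end{proof}

\subsection{Zeros of perturbed polynomial systems}

The next lemma is a standard form of the semicontinuity of multiplicity, and we include a short proof. It uses Kergin interpolation \cite{Kergin} in the form given by Micchelli and Milman \cite{MiMi}. Let $z_0,\dots,z_c$ lie in a convex set on which $F$ is smooth. Then the polynomial
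\begin{equation}\label{kergin}
\sum_{j=0}^c\int D^jF(t_0z_0+\dots+t_jz_j)[x-z_0,\dots,x-z_{j-1}]\,dt_1\cdots dt_j
\end{equation}
agrees with $F$ at $z_0,\dots,z_c$. The $j$th integral is over the simplex $t_l\ge0$, $t_0+\dots+t_j=1$.

\begin{lemma}\label{lem:zeros}
Let $G:\R^d\to\R^d$ be a polynomial map whose components generate an ideal $I$ of finite codimension $c$. If $G_\nu\to G$ in $C^\infty$ on a compact box $\mathcal B$, then $G_\nu$ has at most $c$ zeros in $\mathcal B$ for all large $\nu$.
\end{lemma}

\begin{proof}
Suppose that $G_\nu$ has $c+1$ distinct zeros for infinitely many $\nu$. The evaluations at these zeros are linearly independent on the space $\mathcal P$ of polynomials of degree at most $c$. Choose linear combinations $T_\nu^0,\dots,T^c_\nu$ of them that are orthonormal for a fixed inner product on $\mathcal P^*$. By \eqref{kergin},
\[
|T_\nu^lF|\le \mathrm{const}\cdot\|F\|_{C^c(\mathcal B)}
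\]
for all smooth $F$, uniformly in $\nu$. Along a subsequence, the $T^l_\nu$ therefore converge on all polynomials to $c+1$ independent functionals. For every polynomial $q$ and every component $G^j$,
\[
T^l_\nu(qG^j)=T^l_\nu\big(q(G^j-G_\nu^j)\big)\to0 .
\]
The limits thus annihilate $I$, which is impossible since $I$ has codimension $c$.
\end{proof}

\end{document}
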